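# A Short Proof of Global Optimality for Successive Convex Rate and Power Allocation With (log, x)-Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Papandriopoulos, Dey and Evans showed that joint congestion and power control with Shannon link capacities becomes convex in logarithmic variables when each utility is concave in the logarithm of its rate. They deduced that their series of convex approximations then reaches the global optimum. We give a short, self-contained proof that uses no Lagrange multipliers. The noise power and the weight on transmit power are assumed positive, and each approximation is solved exactly. The proof also shows that the iterates themselves converge and that the optimality gap falls geometrically.

For general differentiable, increasing, strictly concave utilities, the same estimate shows that every accumulation point with positive powers is a Karush–Kuhn–Tucker point. Convergence to a single point is not claimed in that case.

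**Index Terms**—Congestion control, hidden convexity, network utility maximization, power control, successive convex approximation.

## I. INTRODUCTION

In a wireless network, the capacities shared by the transport layer are set by the transmit powers of the physical layer. Choosing rates and powers together leads to a network utility maximization that interference makes nonconvex. Chiang [5] obtained a convex problem by assuming a high signal-to-interference ratio (SIR).

In [12], Papandriopoulos, Dey and Evans removed this assumption. Their main result concerns utilities that are concave in the logarithm of the rate, called $(\log,x)$-concave. For these, the exact problem is convex in logarithmic variables [12, Theorem 2], and a series of convex approximations compatible with TCP converges to its global optimum [12, Corollary 1]. The argument passes through a statement for general utilities, that the series yields a Karush–Kuhn–Tucker (KKT) point [12, Theorem 3].

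We prove the main result directly, for positive noise, a positive weight on power, and exactly solved subproblems. Move the current allocation a fraction $t$ of the way to the optimum, in logarithmic variables. This recovers at least a fraction $t$ of the optimality gap. The new point may violate the approximate constraints, but multiplying all powers by $1+O(t^2)$ repairs it. For a small fixed $t$, the curvature of the power cost pays for the repair. The next iterate is at least as good as the repaired point, so the gap contracts.

Comparing an iterate with a point on the segment to the optimum is a known device. Nesterov [11] used it for convex problems, and Fatkhullin, He and Hu [6] for problems that are convex after a change of variables. The closest work in method is that of Fatkhullin, He, Lan and Wolf [7], who handle constraints by designing proximal and bundle algorithms with shifted constraints. Our contribution is the repair estimate, Lemma 2, which makes the device apply to the unmodified iteration of [12].

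Sections II and III set out the model and the iteration, and Section IV reviews the earlier proofs. Section V proves two facts about the capacity, from which Section VI derives the main theorem. Section VII treats general utilities, and Section VIII concludes.

## II. SYSTEM MODEL

There are $L$ links and finitely many sources. Logarithms, exponentials, products and inequalities of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

*1) Network Layer:* Source $s$ sends at rate $x_s$ over a nonempty route $L(s)$. Every link lies on some route, as is implicit in [12]. The ingress rate of link $l$ is $R_l(\mathbf x)=\sum_{s:\,l\in L(s)}x_s$.

*2) Transport Layer:* Each utility $U_s:[m_s,\infty)\to[-\infty,\infty)$ is continuous. It is finite, increasing and strictly concave on $(m_s,\infty)$. The minimum rate $m_s\ge0$ is usually zero, and positive values cover the restricted domains of [12, Sec. VI-A]. The utility is *$(\log,x)$-concave* if $u\mapsto U_s(e^u)$ is concave on its domain.

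*3) Physical Layer:* At powers $\mathbf P\ge\mathbf 0$, the capacities are

$$
c_l(\mathbf P)=W\log\bigl(1+\mathrm{SIR}_l(\mathbf P)\bigr),\qquad
\mathrm{SIR}_l(\mathbf P)=\frac{G_{ll}P_l}{\sigma^2+\sum_{j\ne l}G_{lj}P_j},
$$

where $W,\sigma^2,G_{ll}>0$ and $G_{lj}\ge0$. An SIR gap or a fading margin only rescales $G_{ll}$. The model therefore includes both the snapshot and the composite fading problems, [12, (8) and (10)].

## III. THE CROSS-LAYER DESIGN PROBLEM

### A. The Canonical Problem

The problem is

$$
\begin{aligned}
\max_{\mathbf x\ge\mathbf m,\ \mathbf P\ge\mathbf 0}\quad &F(\mathbf x,\mathbf P)=\sum_sU_s(x_s)-\omega\sum_lP_l\\
\text{s.t.}\quad &R_l(\mathbf x)\le c_l(\mathbf P)\quad\text{for all } l .
\end{aligned}\tag{1}
$$

We take $\omega>0$. This excludes no solvable instance. If $\omega=0$, scaling up the powers raises every positive capacity at no cost, so neither (1) nor the subproblems below have a maximizer with finite objective.

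In the variables $\tilde{\mathbf x}=\log\mathbf x$ and $\tilde{\mathbf P}=\log\mathbf P$, the problem reads

$$
\max_{\tilde{\mathbf x}\ge\log\mathbf m,\ \tilde{\mathbf P}}\ F(e^{\tilde{\mathbf x}},e^{\tilde{\mathbf P}})
\quad\text{s.t.}\quad
\log R_l(e^{\tilde{\mathbf x}})\le\log c_l(e^{\tilde{\mathbf P}})\quad\text{for all } l .\tag{2}
$$

### B. The Series of Convex Approximations

For $\mathbf P,\mathbf Q>\mathbf 0$, put

$$
\alpha_l=\frac{\mathrm{SIR}_l(\mathbf Q)}{1+\mathrm{SIR}_l(\mathbf Q)},\qquad
\Delta_l=\log\frac{\mathrm{SIR}_l(\mathbf P)}{\mathrm{SIR}_l(\mathbf Q)},\qquad
\check c_l(\mathbf P;\mathbf Q)=c_l(\mathbf Q)+W\alpha_l\Delta_l .\tag{3}
$$

This is the approximation $W(\alpha_l\log\mathrm{SIR}_l+\beta_l)$ of [12], made exact at $\mathbf Q$. Given $(\mathbf x^{(\tau)},\mathbf P^{(\tau)})$, the next iterate is a solution of

$$
\max_{\mathbf x\ge\mathbf m,\ \mathbf P>\mathbf 0}\ F(\mathbf x,\mathbf P)
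\quad\text{s.t.}\quad
R_l(\mathbf x)\le\check c_l(\mathbf P;\mathbf P^{(\tau)})\quad\text{for all } l .\tag{4}
$$

Write $F_\tau=F(\mathbf x^{(\tau)},\mathbf P^{(\tau)})$. A starting point is *admissible* if it is feasible for (1), with $\mathbf P^{(0)}>\mathbf 0$ and $F_0>-\infty$. The algorithm of [12] starts from a solution of the high-SIR problem. Whenever that solution exists with finite objective, it is admissible, because $\log z<\log(1+z)$.

## IV. PRIOR TREATMENT: MATCHING KKT CONDITIONS

The convexity proof in [12] starts from the concavity of $\log\log(1+e^q)$, whose proof is deferred to a thesis, and then applies composition rules. A second-derivative calculation for a variant of this function appears in [8].

Global optimality takes four further steps:

1. The objective values converge.
2. All constraints are active at an optimum.
3. At a fixed point of the iteration, the KKT conditions of (4) agree with those of (1).
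4. Rescaled multipliers satisfy the KKT conditions of (2), which are sufficient.

Later work on related iterations, such as [13], also argues at a fixed point. Convergence of the iterates to such a point needs a separate argument.

The shortest alternative we know relies on general theory. Under regularity hypotheses, accumulation points of inner approximation methods [10] are KKT points [1], and KKT points of a problem that is convex in other coordinates are global optima [7, Proposition 1]. This route still needs the convexity calculation, a constraint qualification, a limiting argument for the subproblems, and the transfer of multipliers.

The proof below needs only the first of these, which it reads off from a power series. Of the four steps above, it keeps only the monotonicity behind the first.

## V. TWO PROPERTIES OF THE SHANNON CAPACITY

The first property is [12, Result 4]. We prove it by solving the rate constraint for the SIR. Expanding an exponential into monomials is familiar from geometric programming [4], and the role of log-convex SIR requirements is known from [2].

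*Result 1:* The function $\tilde{\mathbf P}\mapsto\log c_l(e^{\tilde{\mathbf P}})$ is concave.

*Proof:* The inequality $u\le\log c_l(e^{\tilde{\mathbf P}})$ says that $\exp(e^u/W)-1\le\mathrm{SIR}_l(e^{\tilde{\mathbf P}})$, that is,

$$
\sum_{k\ge1}\frac{e^{ku-\tilde P_l}}{k!\,W^kG_{ll}}\Bigl(\sigma^2+\sum_{j\ne l}G_{lj}e^{\tilde P_j}\Bigr)\le1 .
$$

The left side is a nonnegative combination of exponentials of linear functions of $(u,\tilde{\mathbf P})$, so it is convex. Hence the hypograph of the function is convex. ■

The second property bounds the error of the approximation. Its lower half is the tangent bound used in [12] and [14].

*Result 2:* In the notation of (3), $\check c_l(\mathbf P;\mathbf Q)\le c_l(\mathbf P)$. If $|\Delta_l|\le1$, then also

$$
c_l(\mathbf P)\le\check c_l(\mathbf P;\mathbf Q)+W\alpha_l\Delta_l^2 .
$$

*Proof:* Dropping the index, we have $c(\mathbf P)-c(\mathbf Q)=W\log(1-\alpha+\alpha e^\Delta)$, and

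$$
\alpha\Delta\le\log(1-\alpha+\alpha e^\Delta)\le\alpha(e^\Delta-1)\le\alpha(\Delta+\Delta^2).
$$

The first two inequalities follow from the concavity of the logarithm. The last holds for $|\Delta|\le1$. ■

## VI. GLOBAL OPTIMALITY VIA DIRECT COMPARISON

Fix an admissible starting point. Let $\mathcal K$ be the set of feasible points of (1) with $F\ge F_0$.

### A. Progress in One Step

Neither lemma in this subsection requires $(\log,x)$-concavity.

*Lemma 1:* The set $\mathcal K$ is compact. Every subproblem (4) has a solution, the iterates stay in $\mathcal K$, and $F_\tau$ is nondecreasing.

*Proof:* Feasible rates are $O(\log(1+\|\mathbf P\|))$, and each concave utility lies below an affine function. The power cost is at least $\omega\|\mathbf P\|$. Thus $\mathcal K$ is bounded, and it is closed by continuity.

Suppose the current iterate is in $\mathcal K$. The feasible set of (4) contains it, and lies inside the feasible set of (1) by Result 2. It is closed, because $\check c_l\ge0$ keeps $\mathrm{SIR}_l$, and hence $P_l$, away from zero. Its intersection with $\mathcal K$ is therefore nonempty and compact, and the maximum in (4) is attained there. ■

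The next lemma says that one step does as well as any nearby feasible point of the exact problem, up to a second-order loss. It uses the fact that scaling up all powers raises every SIR, the scalability property of Yates [15].

*Lemma 2:* There are constants $\rho,C>0$, independent of $\tau$, such that

$$
F_{\tau+1}\ge F(\mathbf x,\mathbf P^{(\tau)}e^{\mathbf v})-C\|\mathbf v\|^2\tag{5}
$$

whenever $(\mathbf x,\mathbf P^{(\tau)}e^{\mathbf v})$ is feasible for (1) and $\|\mathbf v\|\le\rho$.

*Proof:* Let $b$ be the largest power of any link on $\mathcal K$. Put $\mathbf Q=\mathbf P^{(\tau)}$ and $\mathbf P=\mathbf Qe^{\mathbf v}$, with $\|\mathbf v\|\le1/2$, so that $P_l\le2b$. The logarithms of the numerator and denominator of $\mathrm{SIR}_l$ each change by at most $\|\mathbf v\|$ between $\mathbf Q$ and $\mathbf P$. Hence $|\Delta_l|\le2\|\mathbf v\|\le1$.

For $0\le\eta\le1$,

$$
\frac{d}{d\eta}\log\mathrm{SIR}_l(e^\eta\mathbf P)
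=\frac{\sigma^2}{\sigma^2+e^\eta\sum_{j\ne l}G_{lj}P_j}\ge\kappa ,
$$

where $\kappa\in(0,1]$ depends only on $b$, the gains and the noise. Take $\rho=\sqrt\kappa/2$. For $\|\mathbf v\|\le\rho$, set $\eta=4\|\mathbf v\|^2/\kappa\le1$. Then $\kappa\eta\ge\Delta_l^2$, so (3) and Result 2 give

$$
\check c_l(e^\eta\mathbf P;\mathbf Q)\ge\check c_l(\mathbf P;\mathbf Q)+W\alpha_l\Delta_l^2\ge c_l(\mathbf P)\ge R_l(\mathbf x).
$$

Thus $(\mathbf x,e^\eta\mathbf P)$ is feasible for (4). The added power costs $\omega(e^\eta-1)\sum_lP_l\le4\omega Lb\,\eta$, which proves (5) with $C=16\omega Lb/\kappa$. ■

### B. The Main Theorem

*Theorem 1:* In the model of Section II, let $\omega>0$ and let every utility be $(\log,x)$-concave. Then:

(a) Problem (2) is convex. This part also holds for $\omega=0$.

(b) Problem (1) has a unique maximizer $(\mathbf x^*,\mathbf P^*)$, with value $F^*$. From every admissible starting point, the iterates of (4) converge to it. Moreover, for some $\theta\in(0,1)$ depending on the problem and the starting point,

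$$
F^*-F_\tau\le(1-\theta)^\tau(F^*-F_0)\quad\text{for all }\tau\ge0 .\tag{6}
$$

*Proof:* (a) The objective of (2) is a sum of concave functions. In each constraint, the left side is a log-sum-exp and hence convex, and the right side is concave by Result 1.

(b) If $m_s=0$, the concave and strictly increasing function $U_s(e^u)$ tends to $-\infty$ as $u\to-\infty$. So all rates are positive on $\mathcal K$. All powers are then positive too, since every link is used. By compactness, the powers on $\mathcal K$ lie in an interval $[a,b]$ with $a>0$, and (1) has a maximizer $(\mathbf x^*,\mathbf P^*)\in\mathcal K$.

Given $(\mathbf x,\mathbf P)\in\mathcal K$, put $\mathbf v=\log\mathbf P^*-\log\mathbf P$, so that $\|\mathbf v\|\le D:=\sqrt L\log(b/a)$. For $0\le t\le1$ define

$$
\mathbf x(t)=\mathbf x^{1-t}(\mathbf x^*)^t,\qquad \mathbf P(t)=\mathbf Pe^{t\mathbf v}.
$$

These points are feasible by (a). Along this path the utilities are concave in $t$. The power cost has second derivative $\omega\sum_lP_l(t)v_l^2\ge2\gamma\|\mathbf v\|^2$, where $\gamma=\omega a/2$. Therefore

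$$
F(\mathbf x(t),\mathbf P(t))\ge(1-t)F(\mathbf x,\mathbf P)+tF^*+\gamma\,t(1-t)\|\mathbf v\|^2 .\tag{7}
$$

Fix $\theta\in(0,1)$ so small that $\theta D\le\rho$ and $C\theta\le\gamma(1-\theta)$. Take $(\mathbf x,\mathbf P)$ to be the $\tau$th iterate, and apply Lemma 2 to $(\mathbf x(\theta),\mathbf P(\theta))$. With (7), this gives

$$
F_{\tau+1}\ge(1-\theta)F_\tau+\theta F^*+\theta\bigl[\gamma(1-\theta)-C\theta\bigr]\|\mathbf v\|^2\ge(1-\theta)F_\tau+\theta F^* ,
$$

and (6) follows.

If $(\mathbf x,\mathbf P)$ is any maximizer, (7) at $t=1/2$ forces $\mathbf P=\mathbf P^*$. At these powers the feasible rates form a convex set, so strict concavity forces $\mathbf x=\mathbf x^*$. Finally, the iterates lie in a compact set, and by (6) each accumulation point is a maximizer. They therefore converge to $(\mathbf x^*,\mathbf P^*)$. ■

Part (a) is [12, Theorem 2], and part (b) contains [12, Corollary 1]. The utilities need not be differentiable. Since $\mathbf P^{(\tau)}\to\mathbf P^*>\mathbf 0$, the approximation (3) also becomes exact in the limit.

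## VII. DISPENSING WITH (log, x)-CONCAVITY

Lemma 2 also gives the KKT statement for general utilities. A feasible point of (1) with $\mathbf P>\mathbf 0$ is a *KKT point* if there are prices $\mu_l\ge0$ such that

$$
\mu_l(c_l-R_l)=0,\qquad
\sum_n\mu_n\frac{\partial c_n}{\partial P_l}=\omega,\qquad
U_s'(x_s)\le\sum_{l\in L(s)}\mu_l ,\tag{8}
$$

with equality in the last condition when $x_s>m_s$. At $m_s$, the derivative is taken from the right.

We use the standard multiplier rule [9]. Let $H$ and finitely many $g_i$ be continuously differentiable near a local maximizer of $H$ subject to $g_i\ge0$. Suppose some direction $\mathbf d$ satisfies $\nabla g_i\cdot\mathbf d>0$ for every active constraint. Then $\nabla H+\sum_i\mu_i\nabla g_i=\mathbf 0$ at that point, for some $\mu_i\ge0$ that vanish on the inactive constraints.

*Theorem 2:* In the model of Section II, let $\omega>0$ and let each $U_s$ be differentiable on $(m_s,\infty)$. From an admissible starting point, the iterates are bounded and $F_\tau$ converges. Every accumulation point $(\bar{\mathbf x},\bar{\mathbf P})$ with $\bar{\mathbf P}>\mathbf 0$ is a KKT point of (1). Any other accumulation point is a KKT point of the network left after deleting the links of zero power and the sources routed over them.

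*Proof:* By Lemma 1, the iterates are bounded and $F_\tau\uparrow F(\bar{\mathbf x},\bar{\mathbf P})$.

Let $(\mathbf x,\bar{\mathbf P}e^{\mathbf v})$ be feasible, with $\|\mathbf v\|<\rho$. Replacing $\mathbf v$ by $\mathbf v+\varepsilon\mathbf 1$, for small $\varepsilon>0$, leaves spare capacity on every link with $R_l(\mathbf x)>0$. So $(\mathbf x,\mathbf P^{(\tau)}e^{\mathbf v+\varepsilon\mathbf 1})$ is feasible far enough along the convergent subsequence. Apply Lemma 2, pass to the limit, and let $\varepsilon\to0$:

$$
F(\bar{\mathbf x},\bar{\mathbf P})\ge F(\mathbf x,\bar{\mathbf P}e^{\mathbf v})-C\|\mathbf v\|^2 .\tag{9}
$$

Now delete the links of zero power and their sources, whose rates are zero. By (9), $(\bar{\mathbf x},\bar{\mathbf P})$ is a local maximizer of

$$
H=F-C\|\log\mathbf P-\log\bar{\mathbf P}\|^2
$$

on the feasible set of the remaining network.

Since $\sigma^2>0$, every capacity has a positive derivative in the direction $\bar{\mathbf P}$. For small $\delta>0$, all the functions $c_l-R_l$ and $x_s-m_s$ thus have positive derivatives in the direction $\mathbf d=(\delta\mathbf 1,\bar{\mathbf P})$. Each $U_s'(\bar x_s)$ is finite, as otherwise a short feasible step along $\mathbf d$ would increase $H$. Where $\bar x_s=m_s$, extend $U_s$ to the left by its tangent, so that $H$ is continuously differentiable near the point. The multiplier rule now applies. It yields (8), because $\nabla H=\nabla F$ at $(\bar{\mathbf x},\bar{\mathbf P})$. ■

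The condition $\bar{\mathbf P}>\mathbf 0$ is automatic if every source has $m_s>0$ or $U_s(0)=-\infty$.

The proof of [12, Theorem 3] verifies the KKT conditions at a fixed point of the iteration with positive powers, and Theorem 2 includes that conclusion. The wording in [12] can also be read as asserting, for arbitrary utilities, that the whole sequence converges and that the KKT conditions hold even on links whose power tends to zero. Neither assertion is proved there, and we do not prove them here. For convergence of whole sequences in related methods, under additional assumptions, see [3]. In the setting of Theorem 1, neither question arises.

## VIII. CONCLUSION

For $(\log,x)$-concave utilities, positive noise and a positive weight on power, the global optimality theorem of [12] follows from two elementary facts. The SIR required by a rate is a power series in that rate with positive coefficients, and the error of the approximation can be repaired by a second-order increase in power. One comparison along the path to the optimum then shows that the exactly solved approximations converge, with a geometrically decreasing gap.
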